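# Sequential Search with Independent Additive Attributes: A Fixed Inspection Order Loses Only a Constant Factor in Inspection Costs

Claude

*Autonomous unpublished manuscript*

A decision maker (DM) meets options one at a time and can pay to learn their attributes before selecting or permanently rejecting each. Lim, Bearden, and Smith (2006) solved this problem for a prescribed order of attributes, and asked what happens when the order can be chosen statically or dynamically. We assume that attributes are independent and that an option's value is an integrable, nondecreasing function of their sum. We prove that there is an absolute constant Λ such that a DM who fixes the order before examining an option can earn as much as an optimal dynamic DM whose inspection costs are multiplied by Λ. When the value is the sum itself, one order per option serves for every horizon, selection quota, and status quo. Our constant is large, and no constant below 2 is possible. For normal attributes, with no surcharge for selecting early, an explicit variance-per-cost rule achieves the constant 8. In general, no polynomial-time rule achieves any constant unless P = NP, even for two-valued attributes with equal costs.

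*Key words:* multiattribute search; inspection order; adaptivity gap; dynamic programming

## 1. Introduction

This paper asks how much a searcher loses by working from a checklist. Consider an investor who reviews young companies one after another. For each company she can commission an audit, order a patent search, or interview customers, and after any report she can invest or walk away. Ideally, each report would determine which one she buys next. A promising company should be checked for hidden liabilities, and a doubtful one for hidden strengths. The best choice also depends on how many companies remain and how many investments she has made. A checklist ignores all of this and leaves her only the decision of when to stop.

Lim, Bearden, and Smith (2006) formulated this setting as the Sequential Multi-Attribute Option Search Problem (SMOSP). For a given order of attributes, and a class of value functions that includes the separable ones, they showed that two thresholds per step describe an optimal policy. They left the static and dynamic choice of the order open, and suggested that simple rules might work under suitable restrictions.

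Exact answers are known in special cases. Klabjan, Olszewski, and Wolinsky (2014), for example, solve a sequential problem with two symmetric attributes, and Olszewski and Wolinsky (2016) study search among objects with two attributes.

A second line of work gives approximations for search with recall. Chawla et al. (2024) consider additive attributes that must all be inspected before selection. In a minimization version, they show that deciding in advance how each option will be inspected at most doubles the total objective. Chawla, Christou, and Dang (2025) obtain a fraction $1-1/e$ of the optimum for maximization, using inspection plans that may still be dynamic within an option. These guarantees give up a share of the entire objective, however small the inspection costs are. Ours has a much worse constant, but applies it only to those costs.

Closest in method is the work on evaluating threshold functions. Deshpande, Hellerstein, and Kletenik (2014) give a dynamic 3-approximation for the expected cost of determining, with certainty, whether a weighted sum of independent binary variables reaches a threshold. Ghuge, Gupta, and Nagarajan (2021), building on Jiang et al. (2020), efficiently construct one fixed order that is within a constant factor for all thresholds. When errors are allowed, Blanc, Lange, and Tan (2020) give a dynamic strategy for uniform binary inputs, with a factor that depends on the error rate and the total influence of the function.

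In the SMOSP the DM need not reach certainty. Whether she should stop depends on the value of all the information she has not bought, and that value may come from rare outcomes with very large payoffs. We show that a fixed order is nevertheless within a constant factor in costs, with no further loss of reward. We also show that the freedom to stop early changes the computational picture: constant-factor approximation becomes NP-hard.

Section 2 states the main theorem and constructs the order. Section 3 treats three special cases with additive rewards. Section 4 illustrates the limits of the theorem, and Section 5 lists open questions. The main technical argument is in the Appendix.

## 2. Search Problem Properties and Ordering Procedure

### 2.1. Problem Statement

The DM meets $N$ options in sequence and may select at most $H$. She may end the search before any option. When the search ends with $h$ selections, she receives a status quo reward $v^h_{N+1}$ in addition to the values of the selected options. She maximizes expected reward less costs.

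We suppress the option index when describing one option. Its attributes $X_i$, $i\in I=\{1,\dots,K\}$, are real random variables, independent within and across options. Learning $X_i$ costs $c_i>0$. For $A\subseteq I$, write $X_A=\sum_{i\in A}X_i$ and $c(A)=\sum_{i\in A}c_i$.

The option is worth $\varphi(X_I)$, where $\varphi$ is nondecreasing and $\mathbb E|\varphi(s+X_A)|<\infty$ for all $s$ and $A$. We call the option *additive* if $\varphi$ is the identity. After attributes are rescaled, the additive case covers all separable value functions. The choice $\varphi=\exp$ covers products of positive attributes.

Selecting the option while the attributes in $A$ are uninspected incurs a surcharge $q(A)\in[0,\infty]$. We assume that $q(\emptyset)=0$ and that $q$ is nondecreasing under inclusion. This includes the fee that Lim et al. charge for selecting an entirely uninspected option. It also includes *obligatory inspection*, where $q(A)=\infty$ for all $A\ne\emptyset$.

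A *dynamic* DM may choose each attribute after seeing the previous ones. A *fixed-order* DM follows a permutation $\sigma$ of $I$. She may stop at any time but may not skip an attribute.

In the *single-option problem*, rejection pays zero. A state $(A,s)$ consists of the uninspected set $A$ and a score $s$, and inspecting $i$ leads to $(A\setminus\{i\},s+X_i)$. Put

$$m(A,s)=\mathbb E\,\varphi(s+X_A),\qquad r(A,s)=\max\{0,\ m(A,s)-q(A)\},$$

so that $r$ is the reward for stopping. Let $V(A,s;c)$ be the optimal dynamic value under costs $c$. Let $W_\sigma(s;c)$ be the optimal value from $(I,s)$ under the order $\sigma$.

### 2.2. Fixed-Order Policies

Along a fixed order, the optimal value is nondecreasing in $s$ and its excess over $m$ is nonincreasing, by the induction used in Lemma 1 of the Appendix. At each step, rejection is therefore optimal on a lower half-line of scores and selection on an upper half-line. This is the Threshold Policy of Lim et al., so only the order remains to be chosen.

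**Theorem 1.** *There is an absolute constant $\Lambda$ such that every single-option problem of Section 2.1 has an order $\sigma$ satisfying*

$$W_\sigma(s;c)\ \ge\ V(I,s;\Lambda c)\qquad\text{for all } s\in\mathbb R. \tag{1}$$

*The order may depend on the distributions, $c$, $\varphi$, and $q$, but it does not depend on $s$.*

**Proof.** See Section 2.3 and the Appendix. □

This comparison with a handicapped optimum is in the spirit of Sleator and Tarjan (1985). It passes to the full search without accumulating losses. Let $v(\lambda)$ be the optimal dynamic value of the SMOSP when all inspection costs are multiplied by $\lambda$. Let $C^*$ be the expected inspection spending of an optimal dynamic policy at $\lambda=1$.

**Corollary 1.** *In the model of Section 2.1, there is a policy that fixes each option's order before inspecting that option, and whose value $\tilde v$ under the true costs satisfies*

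$$\tilde v\ \ge\ v(\Lambda)\ \ge\ v(1)-(\Lambda-1)C^*,\qquad v(0)-\tilde v\ \le\ \Lambda\,[\,v(0)-v(1)\,]. \tag{2}$$

*For an additive option, the order depends only on that option's distributions, costs, and surcharge.*

**Proof.** Let $v_n^h$ be the optimal dynamic value under costs $\Lambda c$, starting at option $n$ with $h$ selections made. For $h<H$, put $z=v^h_{n+1}-v^{h+1}_{n+1}$. Then

$$v_n^h=\max\{v^h_{N+1},\ v^h_{n+1}+V(I,0;\Lambda c)\},$$

where $V$ refers to option $n$ with $\varphi$ replaced by $\varphi-z$. End the search if the first term is larger. Otherwise use the order of Theorem 1 for this single-option problem, with its optimal thresholds. Backward induction shows that this policy earns at least $v_n^h$ from every $(n,h)$. For an additive option, subtracting $z$ amounts to starting at $s=-z$, so one order serves for all $z$.

Running the policy that is optimal at $\lambda=1$ under other prices gives $v(\Lambda)\ge v(1)-(\Lambda-1)C^*$ and $v(0)\ge v(1)+C^*$. These imply (2). □

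We call the shortfall from $v(0)$ the *regret* of a policy. By (2), fixing the order multiplies the smallest possible regret by at most $\Lambda$.

**Remark 1.** Take $q\equiv0$, and let $\varphi(x)$ equal $P$ for $x\ge0$ and $-P$ otherwise. The DM then minimizes expected cost plus $P$ times the probability of misclassifying the sum. Suppose the attributes have finite supports and some dynamic policy has error $\varepsilon$ and expected cost $C$. By Theorem 1, for every $P>0$ some fixed-order policy has objective at most $\Lambda C+P\varepsilon$. There are finitely many deterministic fixed-order policies, so the separating hyperplane theorem gives a lottery over them with error at most $\varepsilon$ and expected cost at most $\Lambda C$. Thus the constant adaptivity gap known for exact threshold evaluation holds at every error level.

### 2.3. Construction of the Order

Here and in the Appendix we rename the costs so that the dynamic DM pays $c$ and the fixed-order DM pays $c/\Lambda$. We omit $c$ from $V$. For a function $F$ of the state and $D\subseteq A$, write

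$$P_DF(A,s)=\mathbb E\,F(A\setminus D,\ s+X_D),$$

and abbreviate $P_{\{i\}}$ to $P_i$.

Give the dynamic DM a credit $b\ge0$ that can be spent only on inspection. If $J$ is the random set that she inspects, her optimal value is

$$U_b(A,s)=\max\ \mathbb E\big[r(A\setminus J,\ s+X_J)-(c(J)-b)^+\big],$$

where the maximum is over dynamic policies. Thus $U_0=V$, and

$$U_b(A,s)=\max\Big\{r(A,s),\ \max_{i\in A}\big[P_iU_{(b-c_i)^+}(A,s)-(c_i-b)^+\big]\Big\}. \tag{3}$$

Our benchmark is

$$\Phi_b=\max\{r,\ U_b-b/2\}.$$

It is the value to a dynamic DM who must either stop or buy the credit $b$ for $b/2$. Passing from $\Phi_b$ to $\Phi_{2b}$ raises this fee. The next result says that one block of inspections recovers more than the increase, at every score.

**Proposition 1.** *There is an absolute constant $\Lambda\ge4$ such that, for every $A\subseteq I$ and $b>0$, some $D\subseteq A$ satisfies*

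$$c(D)\le\Lambda b/4\qquad\text{and}\qquad P_D\Phi_{2b}(A,s)\ge U_b(A,s)-b/4\quad\text{for all } s. \tag{4}$$

*If $c(A)\le b$, one can take $D=A$.*

**Proof.** See the Appendix. □

As in Ghuge et al. (2021), we join together blocks built for doubling budgets.

**Ordering Procedure**

**Step 0.** Set $j=0$, $I_0=I$, and $b_0=\min_i c_i$.

**Step 1.** Apply Proposition 1 to $(I_j,b_j)$ to obtain $D_j$, taking $D_j=I_j$ if $c(I_j)\le b_j$. Append the members of $D_j$ to $\sigma$ in any order.

**Step 2.** Set $I_{j+1}=I_j\setminus D_j$ and $b_{j+1}=2b_j$. If $I_{j+1}$ is empty, stop. Otherwise increase $j$ by one and return to Step 1.

**Proof of Theorem 1.** The procedure terminates because $b_j$ eventually exceeds $c(I)$. Let $W_j(s)$ be the optimal value along $\sigma$ from $(I_j,s)$ under costs $c/\Lambda$. We show by backward induction that $W_j(s)\ge\Phi_{b_j}(I_j,s)$.

If $I_j$ is empty, both sides equal $r$. Otherwise, the DM can stop or can buy all of $D_j$ for at most $b_j/4$. The induction hypothesis and (4) give

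$$W_j(s)\ \ge\ \max\{r(I_j,s),\ P_{D_j}\Phi_{2b_j}(I_j,s)-b_j/4\}\ \ge\ \Phi_{b_j}(I_j,s).$$

Finally, every policy that inspects an attribute uses the whole credit $b_0$. Hence $U_{b_0}\ge V+b_0$ wherever $V>r$, and so $\Phi_{b_0}\ge V$ everywhere. □

## 3. Special Cases: Linear Additive Reward Function

### 3.1. Normal and Related Attributes

The Ordering Procedure uses the dynamic value functions. For some distributions it can be replaced by a rule of thumb.

Suppose that $X_i-a_i$ has the law of $\xi(t_i)$, where $a_i$ is a constant, $t_i>0$, and $\xi$ is one Lévy process common to all attributes. Normal attributes with arbitrary means and positive variances have this form, with $t_i$ equal to the variance. So do Poisson attributes, and gamma attributes with a common scale.

Build an order in rounds $j=\lceil\log_2\min_i c_i\rceil,\ldots$ as follows. In round $j$, consider the unlisted attributes with $c_i\le2^j$. Append them in decreasing order of $t_i/c_i$, until the cost appended in this round reaches $2^j$ or none remains.

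**Proposition 2.** *For these attributes and $q\equiv0$, this order satisfies (1) with $\Lambda=8$.*

**Proof.** Round $j$ costs less than $2^{j+1}$, so the rounds through $j$ cost less than $2^{j+2}$. By the greedy choice, their total $t$-weight is at least that of any set $J$ with $c(J)\le2^j$. Hence, for every nonempty $J$, a prefix costing less than $8c(J)$ has at least the $t$-weight of $J$.

Represent the variables $X_i-a_i$, in the fixed order, as consecutive increments of one path of $\xi$. Given these increments, the pieces of the path are independent, and the law of each depends only on its own increment. The fixed-order DM can therefore generate each piece by private randomization after inspecting the corresponding attribute.

She now simulates any dynamic policy. When it requests attribute $i$, she gives it $a_i$ plus the next unused increment of length $t_i$, inspecting just far enough along her order to do so. By the Markov property, the simulated observations and the total $X_I$ have the correct joint law. Copying the final decision gives the same expected reward, at no more than eight times the cost on every path. Randomization cannot improve on $W_\sigma$, so (1) follows. □

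### 3.2. Two-Valued Attributes

No comparable rule exists in general. For one additive option with $q\equiv0$, the regret of a policy is $\mathbb E(s+X_I)^+$ minus its value. Equivalently, it is the expected inspection cost plus the expected loss $|s+X_I|$ from wrong decisions.

**Theorem 2.** *Fix $\lambda\ge1$. Unless P = NP, no polynomial-time algorithm always finds an order whose optimal threshold policy has regret at most $\lambda$ times the optimal dynamic regret. The same holds for deterministic dynamic policies whose actions are computed in polynomial time. Both statements hold for one additive option with $q\equiv0$, two-valued attributes, equal costs, and rational data.*

By the argument for (2), it follows that orders satisfying (1) cannot be found efficiently for any constant, unless P = NP.

**Proof.** Dinur et al. (2005) proved that, for every $k\ge3$ and $\epsilon>0$, minimum vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-1-\epsilon$. We may assume that $\lambda$ is an integer, and we take $k=6\lambda+2$. Consider a $k$-uniform hypergraph on $\{1,\dots,\nu\}$ with minimum cover size $\tau\ge1$.

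Put $Q=\nu^{k+1}+1$, and give vertex $v$ the weight $a_v=\sum_{l=0}^k v^lQ^l$. The base-$Q$ digits of the weight of a vertex set are its power sums of degrees $0,\dots,k$. By Newton's identities, a vertex set with the same weight as an edge must equal that edge.

Put $t=1+2\sum_v a_v$, and give each edge $e$ the weight $a_e=t-\sum_{v\in e}a_v>t/2$. Create one attribute for each vertex and each edge, $K$ in all. Call a set of attributes *exact* if its weight is $t$. An exact set contains precisely one edge attribute. The exact sets are therefore those consisting of an edge attribute and the vertices of that edge.

Set

$$\delta=\frac1{2^{K+3}\lambda K^2t},\qquad c=2^KKt\,\delta^{t+1},\qquad s=1-t.$$

Attribute $i$ costs $c$. It equals $a_i$ with probability $\delta^{a_i}$ and is zero otherwise. Since $k$ is fixed, $t$ is polynomial in $\nu$, and all these numbers have polynomial length.

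Consider the policy that first inspects a minimum cover. If it sees only zeros, it rejects. Otherwise it inspects everything and decides correctly. It makes at most $\tau+K^2\delta\le\tau+1$ inspections on average. It incurs a decision loss only if $X_I\ge t+1$, because the cover meets every exact set. There are at most $2^K$ such outcomes, each with probability at most $\delta^{t+1}$ and loss at most $Kt$. The optimal regret is therefore at most $(\tau+2)c\le3\tau c$.

Now take a deterministic policy with regret at most $3\lambda\tau c$. Let $T$ be the set it inspects when all observations are zero. The all-zero outcome has probability at least $1/2$, so $|T|\le6\lambda\tau$.

Suppose that $T$ misses an exact set. The outcome in which precisely that set is nonzero has value $1$ and probability at least $\delta^t/2$. It receives the same decision as the all-zero outcome, whose value is at most $-1$. One of the two decisions is wrong, so the regret is at least $\delta^t/2=4\lambda Kc$. This is a contradiction.

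Thus $T$ meets every exact set. Replacing each edge attribute in $T$ by one of its vertices gives a cover of size at most $6\lambda\tau$. Given a dynamic policy, we find $T$ by simulation. Given an order, we use its shortest prefix that meets every exact set, which is contained in $T$. Either algorithm would approximate vertex cover within $6\lambda=k-2$. □

### 3.3. Search with Recall

Suppose the DM may switch freely among options and, at the end, select any independent set of a matroid, such as any set of at most $H$ options. There is no status quo reward.

**Corollary 2.** *Suppose options are additive, attributes are nonnegative with finite supports, and inspection is obligatory. With the orders of Theorem 1 and costs $c$, the DM can earn at least the dynamic optimum under costs $\Lambda c$.*

**Proof.** We use the following result of Chawla et al. (2024, Section 3 and Appendix A), which extends Gupta et al. (2019). The options have independent surrogate values $Z_n$ such that, for $z\ge0$, $\mathbb E(Z_n-z)^+$ is the optimal single-option value when selection is charged $z$. The optimum with recall is at most $\mathbb E\max_S\sum_{n\in S}Z_n$, where $S$ ranges over feasible sets. Equality holds when each option's inspection process is a Markov chain, as it is under a fixed order.

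Let $Z_n$ correspond to dynamic inspection at costs $\Lambda c$, and $Z_n'$ to the fixed order at costs $c$. Theorem 1 gives $\mathbb E(Z_n'-z)^+\ge\mathbb E(Z_n-z)^+$ for all $z\ge0$. With the other coordinates fixed, $\max_S\sum_{n\in S}Z_n$ is either constant in $Z_n$ or of the form $a+(Z_n-z)^+$ with $z\ge0$. Replacing the $Z_n$ by the $Z_n'$ one at a time therefore cannot lower its expectation. □

## 4. Case Study: Screening for Rare Events

Return to the investor, with one additive option and $q\equiv0$. A valuable patent contributes $X_1=a$ with probability $p<1/4$, and a hidden liability contributes $X_2=-a$ with the same probability. Otherwise each attribute is zero. Let $a=4/p$, and let each inspection cost $1$.

At $s=-a/2$, a dynamic DM can inspect only the patent and invest if it is valuable. With costs multiplied by $\lambda$, she gains $2-4p-\lambda$ over deciding immediately. The order $(2,1)$ gains nothing. Its first inspection costs $1$ and leads to a continuation worth $1$ with probability $1-p$, and worth $0$ otherwise. By symmetry, the order $(1,2)$ gains nothing at $s=a/2$, where the dynamic DM can again gain $2-4p-\lambda$.

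Letting $p\to0$ shows that Theorem 1 requires $\Lambda\ge2$. Taking $\lambda=1$ shows that no single order secures a positive fraction of the dynamic gain from inspection at every score. This is why the guarantee is stated in terms of costs.

The order must also depend on the level of costs, and not only on their ratios. Let $X_i=4^i$ with probability $\delta^i$, and zero otherwise, for $i=1,\dots,K$. Given an order, let $i$ be its last attribute. Set $s=-4^i/2$, and give every attribute the cost $c=\delta^{i+1/2}$.

As $\delta\to0$, inspecting only $X_i$ at cost $\lambda c$ has regret $(\lambda+o(1))c$. The fixed-order DM either inspects all $K$ attributes on the all-zero outcome or suffers an expected loss of order at least $\delta^i$. Her regret is thus at least $(K-o(1))c$. An order that ignores the cost level cannot guarantee a factor below $K$.

## 5. Concluding Remarks

For independent attributes that enter through their sum, dynamic reordering is worth no more than a constant-factor discount on inspection. A simple rule realizes this for normal attributes. In general, a good checklist exists but is NP-hard to find.

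We have not optimized the constant. The proof gives $\Lambda=2^{23}C_0^2+536$, where $C_0$ is the constant in Esseen's inequality below, and our lower bound is only 2. The hardness proof uses exponentially small probabilities and costs, so efficient rules may exist for moderate data. We leave open both search with recall when inspection is optional and the choice of the order of the options themselves.

## Appendix. Lemmas and Proof of Proposition 1

For a policy $\pi$ started at a given state, $\mathbb E_\pi F$ denotes the expectation of $F$ at the state where $\pi$ stops. Half-lines may be open, closed, empty, or all of $\mathbb R$. We use two properties of a function $F$ of the state.

- **(R1)** For each $A$, $F(A,\cdot)$ is nondecreasing and $F(A,\cdot)-m(A,\cdot)$ is nonincreasing.
- **(R2)** $F(A,s)\le P_iF(A,s)$ for every state and every $i\in A$.

**Lemma 1.** *The functions $r$, $U_b$, and $\Phi_b$ satisfy (R1) and (R2). Moreover,*

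$$0\le r\le V\le U_b\le V+b,\qquad \Phi_{2b}\ge U_b-b. \tag{5}$$

*If $F$ satisfies (R2), and $\pi$ starts at $(A,s)$ and inspects only attributes in $D$, then*

$$F(A,s)\le\mathbb E_\pi F\le P_DF(A,s). \tag{6}$$

**Proof.** The function $m$ is nondecreasing in $s$, and $P_im=m$. Property (R1) is preserved by maxima, by adding constants, and by each $P_i$. It therefore holds for $r$, for $U_b$ by induction on $|A|$ in (3), and for $\Phi_b$.

Jensen's inequality and the monotonicity of $q$ give (R2) for $r$. For $U_b$, we use induction on $|A|$ and bound each term of (3) by $P_iU_b$. The stopping term satisfies $r\le P_ir\le P_iU_b$. The term for $i$ is at most $P_iU_b$ because more credit cannot hurt. For $j\ne i$, apply the induction hypothesis and then $P_jP_i=P_iP_j$. Property (R2) passes to maxima, and hence to $\Phi_b$.

The inequalities (5) follow from the definitions. Property (R2) makes $F$ a submartingale along any policy. Applying this to $\pi$, and then to the inspection of the rest of $D$, gives (6). □

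Call a state *rejecting* if $V=0$ and *selecting* if $V=m-q$. Every state with $V=r$ is of at least one of these types. By (R1), for each $A$ the rejecting scores form a lower half-line and the selecting scores form an upper half-line.

For the rest of the Appendix, fix $b>0$ and write $\Phi=\Phi_{2b}$. Call a set $T$ *small* if $c(T)\le2b$. For a policy $\pi$, let $\pi^\circ$ follow $\pi$ but halt just before any inspection that would take its spending above $2b$.

**Lemma 2.** *Let $\pi$ be an optimal policy for $U_b(A,s)$ obtained from (3), and let $J$ be the set it inspects.*

*(i) The policy $\pi$ always stops in a rejecting or a selecting state.*

*(ii) $\Phi(A,s)\ge U_b(A,s)-b\Pr[c(J)\le2b]$.*

*(iii) If $\rho$ follows $\pi^\circ$ but stops earlier with probability $p$, then $\mathbb E_\rho\Phi\ge U_b(A,s)-bp$.*

**Proof.** (i) The policy stops only where $r=U_{b'}$ for its remaining credit $b'$. By (5), $V=r$ there.

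(ii) Raising the credit to $2b$ never hurts $\pi$, and it saves $b$ whenever $c(J)>2b$. Thus $U_{2b}\ge U_b+b\Pr[c(J)>2b]$. Now use $\Phi\ge U_{2b}-b$.

(iii) Condition on the history at which $\rho$ stops. Let $x$ be the amount already spent and $y$ the further spending of $\pi$. The conditional payoff of $\pi$ is the expectation of its final reward less $(x+y-b)^+$. We compare it with $\Phi$ at the current state.

- If $\pi$ also stops here, the payoff is at most $r\le\Phi$.
- If $\pi$ is about to exceed $2b$, then $x+y>2b$, and so $x+y-b\ge b+(y-2b)^+$. The payoff is at most $U_{2b}-b\le\Phi$.
- In the remaining case, which has probability $p$, the payoff is at most $U_b\le\Phi+b$.

Averaging proves the claim. □

We next need a concentration-function inequality. Put $\psi_u(x)=\min\{1,x^2/u^2\}$ for $u>0$, and $\psi_0(x)=\mathbf 1\{x\ne0\}$. Let

$$d_i(u)=\mathbb E\,\psi_u(X_i-X_i'),$$

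where $X_i'$ is an independent copy of $X_i$. Esseen (1968) proved that there is an absolute constant $C_0$ such that, for independent summands and $u>0$,

$$\sup_x\ \Pr[x\le X_D\le x+u]\ \le\ C_0\Big(\sum_{i\in D}d_i(u)\Big)^{-1/2}. \tag{7}$$

Set $\eta=1/32$ and $M=32C_0^2/\eta^3$, and fix $A\subseteq I$.

The next lemma adapts the critical-scale idea of Jiang et al. (2020) and Ghuge et al. (2021). It finds a scale $w$ that bounds the typical fluctuations of the remaining attributes, but is negligible next to the spread of an initial block. Anti-concentration plays a related role in Servedio's (2007) analysis of threshold functions.

**Lemma 3.** *There exist $B\subseteq A$ with $c(B)\le2b(M+1)$, a number $w\ge0$, and numbers $\mu_i$ for $i\in A'=A\setminus B$, with the following properties. Write $Y_i=X_i-\mu_i$.*

*(i) Consider any policy that inspects only attributes in $A'$ and never spends more than $2b$. With probability at least $1-\eta$, all running sums of its observed $Y_i$ lie in $[-w,w]$. We call such a run* calm.

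*(ii) For every monotone $G:\mathbb R\to[0,1]$ and every $x$,*

$$\mathbb E\,\big|G(x+X_B+4w)-G(x+X_B)\big|\le\eta.$$

**Proof.** Call $i$ cheap if $c_i\le2b$. If the cheap attributes of $A$ cost less than $2bM$ in total, take all of them as $B$, and put $w=0$ and $\mu_i=0$. Both claims are then immediate.

Otherwise, put $\theta_i=\eta c_i/(4b)$. The function $d_i$ is continuous and nonincreasing on $[0,\infty)$ and tends to zero. Let $u_i$ be the least $u\ge0$ with $d_i(u)\le\theta_i$. List the cheap attributes in decreasing order of $u_i$. Let $B$ be the shortest prefix costing at least $2bM$, and let $w$ be the value of $u_i$ for its last member. Then $c(B)\le2b(M+1)$.

(i) Only cheap attributes can be inspected, so the other $\mu_i$ are arbitrary. Each cheap $i\in A'$ has $d_i(w)\le\theta_i$. Conditioning on $X_i'$ gives a number $a_i$ with $\mathbb E\,\psi_w(X_i-a_i)\le\theta_i$.

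Let $R_i$ be $X_i-a_i$ clipped to $[-w,w]$, and put $\mu_i=a_i+\mathbb ER_i$. The variable $R_i-\mathbb ER_i$ has mean zero and variance at most $w^2\theta_i$. It equals $Y_i$ except with probability at most $\theta_i$.

Along every run, the $\theta_i$ of the inspected attributes sum to at most $\eta/2$. Whether $i$ is inspected is independent of $X_i$. Hence clipping changes some inspected value with probability at most $\eta/2$.

The running sums of the $R_i-\mathbb ER_i$ form a martingale whose final second moment is at most $w^2\eta/2$. By Doob's maximal inequality, it leaves $[-w,w]$ with probability at most $\eta/2$. If $w=0$, it is identically zero. This proves (i).

(ii) Assume $w>0$, since otherwise there is nothing to prove. Each $i\in B$ has $u_i\ge w>0$, so $d_i(w)\ge d_i(u_i)=\theta_i$. Thus $\sum_{i\in B}d_i(w)\ge\eta M/2$. By (7), $X_B$ lies in any given interval of length $4w$ with probability at most $4C_0(\eta M/2)^{-1/2}=\eta$.

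This proves (ii) when $G$ is the indicator of a half-line. The general case follows from $G=\int_0^1\mathbf 1\{G>\gamma\}\,d\gamma$. □

We now replace a dynamic policy by one of its paths, a standard device in the study of adaptivity gaps (see Gupta, Nagarajan, and Singla 2017). Here the path must also retain the contribution of rare large observations.

**Lemma 4.** *Let $A''\subseteq A'$. On states whose uninspected set lies in $A''$, let $F$ be nonnegative, nondecreasing in $s$, and satisfy (R2). Let $\rho$ start at $(A'',s)$, never spend more than $2b$, and stop at the latest when its running sum of the $Y_i$ leaves $[-w,w]$. Then some small $T\subseteq A''$ satisfies*

$$P_TF(A'',s+4w)\ \ge\ (1-\eta)\,\mathbb E_\rho F.$$

*If $F$ is nonincreasing instead, the same holds with $s-4w$.*

**Proof.** For a sequence $p=(i_1,\dots,i_k)$ of distinct attributes, and $0\le j\le k$, put

$$A_j=A''\setminus\{i_1,\dots,i_j\},\qquad s_j=s+\mu_{i_1}+\dots+\mu_{i_j}.$$

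For $j\ge1$, let

$$g_j=\mathbb E\big[\mathbf 1\{Y_{i_j}>2w\}\,F(A_j,\ s_j+w+Y_{i_j})\big].$$

Define the deterministic number

$$g(p)=F(A_k,s_k+3w)+\sum_{j=1}^k g_j.$$

Let $p$ now be the random sequence inspected by $\rho$. Before its last inspection, the running sum is at most $w$. Distinguishing whether the last $Y_i$ exceeds $2w$, and using $F\ge0$, we see that the final value of $F$ is at most

$$F(A_k,s_k+3w)+\sum_{j=1}^k\mathbf 1\{Y_{i_j}>2w\}\,F(A_j,\ s_j+w+Y_{i_j}).$$

Given the history before a $j$th inspection, the $j$th summand has conditional expectation $g_j$. Hence $\mathbb E_\rho F\le\mathbb E\,g(p)$. Fix a sequence $p$ of cost at most $2b$ with $g(p)\ge\mathbb E_\rho F$, and let $T$ be its set of attributes.

Starting from $(A'',s+4w)$, follow this fixed sequence. Stop when it ends or when the running sum leaves $[-w,w]$.

If the first $j-1$ steps are calm and $Y_{i_j}>2w$, the policy stops at step $j$ with score at least $s_j+w+Y_{i_j}$. By independence and Lemma 3(i), this event contributes at least $(1-\eta)g_j$ to the expected value of $F$.

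If the whole run is calm, the final score is at least $s_k+3w$. This event contributes at least $(1-\eta)F(A_k,s_k+3w)$.

These events are disjoint and $F\ge0$, so the expected value is at least $(1-\eta)g(p)$. Now apply (6). The nonincreasing case follows by reversing all signs. □

The set in Lemma 4 depends on $s$. Where the dynamic DM would stop, her credit is worth at most $b$, and a bounded number of sets then suffices for all $s$.

**Lemma 5.** *For each $A''\subseteq A'$ there are sets $D^-,D^+\subseteq A''$, each costing at most $2b/\eta$, and monotone functions $G^-,G^+:\mathbb R\to[0,1]$, with the following properties. At every rejecting state $(A'',s)$,*

$$U_b(A'',s)-P_{D^-}\Phi(A'',s)\le3\eta b+b\,|G^-(s+4w)-G^-(s)|. \tag{8}$$

*At every selecting state $(A'',s)$,*

$$U_b(A'',s)-P_{D^+}\Phi(A'',s)\le3\eta b+b\,|G^+(s-4w)-G^+(s)|. \tag{9}$$

**Proof.** For (8), let $F=\Phi$ and

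$$G^-(s)=\min\Big\{1,\ \max_{T\subseteq A''\text{ small}}P_TF(A'',s)/b\Big\}.$$

Fix $j\in\{1,\dots,1/\eta\}$. As $T$ ranges over the small sets, the sets $\{s:P_TF(A'',s)\ge j\eta b\}$ are finitely many upper half-lines. One of them therefore contains all the others. Let $T_j$ be a corresponding set, and put $D^-=\bigcup_jT_j$. By (6) and $F\ge0$,

$$P_{D^-}F(A'',s)\ge b\,G^-(s)-\eta b\qquad\text{for all } s. \tag{10}$$

Let $(A'',s)$ be rejecting, and put $u=U_b(A'',s)-V(A'',s)\in[0,b]$. Let $\pi$ be optimal for $U_b(A'',s)$. Let $\rho$ follow $\pi^\circ$, but stop if the running sum leaves $[-w,w]$. Lemmas 2(iii) and 3(i) give $\mathbb E_\rho F\ge u-\eta b$. Lemma 4 then gives

$$b\,G^-(s+4w)\ \ge\ (1-\eta)(u-\eta b)\ \ge\ u-2\eta b.$$

Together with (10), this proves (8).

For (9), there is nothing to prove if $q(A'')=\infty$, since no state $(A'',s)$ is then selecting. Otherwise, on states whose uninspected set lies in $A''$, use

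$$F=\Phi-m+q(A'').$$

This function is nonincreasing in $s$ by (R1), and nonnegative because $q$ is monotone. It satisfies (R2) because $m$ is a martingale under every policy. Starting from a selecting state $(A'',s)$, every policy $\rho$ has $\mathbb E_\rho F=\mathbb E_\rho\Phi-V(A'',s)$. The preceding argument therefore applies, with lower half-lines and the shift $-4w$. □

**Proof of Proposition 1.** If $c(A)\le b$, take $D=A$. Then $P_A\Phi=P_AU_b\ge U_b$, since $\Phi$ and $U_b$ both equal $r$ when nothing is uninspected.

In general, take $B$, $A'$, $w$, and $\mu$ from Lemma 3, and write $\mu_T=\sum_{i\in T}\mu_i$. For each small $T\subseteq A'$, define

$$L_T^-=\{x:(A'\setminus T,\ x+\mu_T+w)\text{ is rejecting}\},$$

$$L_T^+=\{x:(A'\setminus T,\ x+\mu_T-w)\text{ is selecting}\}.$$

The first family consists of lower half-lines and the second of upper half-lines. Let $L^-$ and $L^+$ be their largest members, attained by $T^-$ and $T^+$.

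Take $D^-$ and $G^-$ from Lemma 5 applied to $A'\setminus T^-$. Take $D^+$ and $G^+$ from the same lemma applied to $A'\setminus T^+$. Put

$$D=B\cup T^-\cup T^+\cup D^-\cup D^+.$$

This set does not depend on $s$, and $c(D)\le2b(M+67)$. The cost bound in (4) thus holds with $\Lambda=8(M+67)$.

Fix $s$. Inspect $B$, and let $S=s+X_B$. Next, inspect $T^-$ if $S\in L^-$, inspect $T^+$ if $S\in L^+\setminus L^-$, and inspect nothing otherwise. Call the resulting state $(A'',S'')$, and put

$$\Delta=U_b(A'',S'')-P_{D\cap A''}\Phi(A'',S'').$$

The first term has expectation at least $U_b(A,s)$ by (6). The second has expectation $P_D\Phi(A,s)$. It therefore suffices to show that $\mathbb E\Delta\le b/4$.

By (5) and (6), we always have $\Delta\le b$. We use this bound on three exceptional events:

1. $S\notin L^-$ but $S-4w\in L^-$.
2. $S\notin L^+$ but $S+4w\in L^+$.
3. One of $T^-$, $T^+$ is inspected, and that run is not calm.

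The first two have probability at most $\eta$ each, by Lemma 3(ii). The third has probability at most $\eta$, by Lemma 3(i) applied conditionally on $S$. Outside these events there are three cases.

*Case (a): $T^-$ is inspected.* Then $S\in L^-$ and $S''\le S+\mu_{T^-}+w$, so $(A'',S'')$ is rejecting. By (8) and (6), $\Delta\le3\eta b+b\,\Gamma^-$, where

$$\Gamma^-=\big|G^-(S+X_{T^-}+4w)-G^-(S+X_{T^-})\big|.$$

*Case (b): $T^+$ is inspected.* In the same way, $(A'',S'')$ is selecting. By (9) and (6), $\Delta\le3\eta b+b\,\Gamma^+$, where

$$\Gamma^+=\big|G^+(S+X_{T^+}-4w)-G^+(S+X_{T^+})\big|.$$

*Case (c): neither is inspected.* Then $S-4w\notin L^-$ and $S+4w\notin L^+$. Let $\pi$ be optimal for $U_b(A',S)$, with inspected set $J$.

Suppose that $\Pr[c(J)\le2b]>\eta$. Lemma 3(i), applied to $\pi^\circ$, shows that some complete run of $\pi$ is calm and inspects a small set $T$. By Lemma 2(i), it ends in a rejecting or selecting state $(A'\setminus T,\ S+\mu_T+y)$ with $|y|\le w$. If this state is rejecting, then $S-4w\in L_T^-\subseteq L^-$. If it is selecting, then $S+4w\in L_T^+\subseteq L^+$. Both are impossible.

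Hence $\Pr[c(J)\le2b]\le\eta$, and Lemma 2(ii) with (6) gives $\Delta\le\eta b$.

The variables $\Gamma^-$ and $\Gamma^+$ are defined on the whole probability space and are nonnegative. Conditioning on $X_{T^-}$ or $X_{T^+}$, respectively, and applying Lemma 3(ii) shows that each has expectation at most $\eta$. Adding the contributions of the exceptional events and the three cases gives

$$\mathbb E\Delta\ \le\ 3\eta b+3\eta b+2\eta b\ =\ b/4.\qquad\square$$
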